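\documentclass[10pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}

\newcommand{\mc}{\mathcal}
\newcommand{\reals}{\mathbb{R}}
\newcommand{\ones}{\mathbf{1}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\fr}{fr}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\avg}{avg}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}

\title{\LARGE\bf A Sharp Dimension Threshold for Signed Consensus on Spheres\\
and its Connection to Effective Resistance}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the consensus protocol for agents on the unit sphere of $\reals^p$, coupled through a connected undirected graph with weights of both signs. If the graph has $k$ negative edges and $p\ge k+3$, then every second-order critical point of the disagreement energy is a global minimizer, whatever the number of agents and the magnitudes of the weights. In particular, the corresponding Burer--Monteiro problem has no spurious local minima. The number $k$ can be replaced by a quantity that is never larger, the frustration rank, and the bound is sharp for both parameters. For one negative edge added to a connected positive network and $p\ge4$, consensus is almost global if and only if the magnitude of the edge is at most the inverse of the effective resistance between its endpoints. For $p=3$ no fraction of this margin is guaranteed: in suitable networks, one edge arbitrarily far below the threshold sustains a stable disagreement. Finally, for graphs with one cycle and $p\ge4$, we obtain clustering on an explicit open set of weights.
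\end{abstract}

\section{Introduction}

The behavior of the linear consensus protocol is decided by the spectrum of the weighted Laplacian, also when some weights are negative. Such weights model antagonism, faults or attacks \cite{Altafini}. Zelazo and B\"urger \cite{ZB} found how much of this a network tolerates. If one negative edge is added to a connected positive network, the Laplacian stays positive semi-definite exactly as long as the magnitude of the edge does not exceed the inverse effective resistance between its endpoints. They also treated several suitably separated negative edges, and showed that an edge tuned exactly to the threshold produces clusters. Matrix versions of the test cover arbitrary placements \cite{Chen}.

In attitude coordination, oscillator networks and opinion dynamics, the states of the agents are often directions, and the protocol evolves on a sphere in $\reals^p$. The Laplacian then describes only the linearization at consensus, and it does not exclude stable states far from agreement. On the circle these occur even for positive weights \cite{WSG}. Markdahl, Thunberg and Gon\c{c}alves \cite{MTG} proved that they disappear for $p\ge3$: every connected positive network reaches consensus from almost every initial state. McRae and Boumal \cite{MB} obtained the analogous result for Stiefel manifolds, and allowed perturbations that are small relative to the algebraic connectivity. For directed graphs the conclusion can fail \cite{ST}.

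With weights of arbitrary sign, the energy of the protocol is the Burer--Monteiro factorization \cite{BM} of a semidefinite program of max-cut type. For $n$ agents it has no spurious local minima for almost all cost matrices once $p(p+1)/2>n$ \cite{BVB}. The order $\sqrt n$ cannot be improved \cite{WW}, and particular costs require $p>n/2$ \cite{OSV}. A second line of work asks that $p$ exceed a condition number of a Laplacian-like certificate \cite{REW,McRae,Ling}, which is of order $n^2$ already on a ring. Thresholds in terms of the rank of a positive semi-definite cost are studied in \cite{CostRank}. For a large sparse network with a few negative edges, which is the setting of \cite{ZB}, these criteria ask for a dimension that grows with the network.

We show that the required dimension is governed by the negative edges alone. For a connected undirected network with $k$ negative edges and $p\ge k+3$, almost every trajectory converges to a global minimizer of the energy (Theorem~\ref{thm:main}). No assumption of smallness, genericity or definiteness is made on the weights. The same holds if the negative edges are arbitrarily many but can be removed by deleting $k$ nodes without disconnecting the rest. The case $k=0$ is the theorem of \cite{MTG}. As a consequence, for $p\ge4$ the effective resistance test of \cite{ZB} is necessary and sufficient for almost global consensus of the nonlinear protocol (Theorem~\ref{thm:resistance}).

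The bound $k+3$ is exact for every $k$ (Theorem~\ref{thm:sharp}). The counterexamples persist under perturbation of the weights, so genericity does not help, in contrast with the bounds in terms of $n$. The failure is especially strong on the ordinary sphere, $p=3$. There, one negative edge using an arbitrarily small fraction of its resistance margin can destroy almost global consensus (Theorem~\ref{thm:fragile}).

Section~\ref{sec:main} proves the dimension bound. Section~\ref{sec:resistance} relates it to effective resistance and treats $p=3$. Sharpness is shown in Section~\ref{sec:sharp}, clustering is discussed in Section~\ref{sec:cluster}, and Section~\ref{sec:end} lists what remains open.

\paragraph*{Preliminaries}
A \emph{network} $\mc G$ is a connected simple undirected graph on a set $\mc V$ of $n\ge2$ nodes, with a nonzero real weight $w_{uv}$ on each edge. We put $w_{uv}=0$ for other pairs. Its Laplacian $L$ is given by $f^TLf=\sum_{uv}w_{uv}(f_u-f_v)^2$, where the sum is over edges. The spanning subgraph of positive edges is $\mc G_+$, with Laplacian $L_+$. If $\mc G_+$ is connected, the effective resistance across $e=uv$ is $\mc R_e=({\bf e}_u-{\bf e}_v)^TL_+^\dagger({\bf e}_u-{\bf e}_v)$.

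For $p\ge2$, let $\mc M_p$ be the set of matrices $X\in\reals^{n\times p}$ with unit rows $x_u$. The protocol and its energy are
\begin{equation}\label{eq:protocol}
\dot x_u=\sum_v w_{uv}\big(x_v-\ip{x_u}{x_v}x_u\big),\qquad
\Phi(X)=\tr X^TLX=\sum_{uv}w_{uv}|x_u-x_v|^2 .
\end{equation}
The protocol is the gradient flow of $\Phi/2$ on $\mc M_p$. It can be written $\dot X=-SX$, where
\[
S=S(X)=L-\diag\Big(\sum_v w_{uv}(1-\ip{x_u}{x_v})\Big)_{u\in\mc V}.
\]
A matrix $V$ is \emph{tangent} at $X$ if its rows satisfy $V_u\perp x_u$. Along a curve that passes through an equilibrium with velocity $V$, the second derivative of $\Phi/2$ is
\begin{equation}\label{eq:hess}
H(V)=\tr V^TSV=\sum_{uv}w_{uv}\Big(|V_u-V_v|^2-(1-\ip{x_u}{x_v})(|V_u|^2+|V_v|^2)\Big).
\end{equation}
An equilibrium is \emph{second-order critical} if $H(V)\ge0$ for all tangent $V$. This includes all local minimizers. Consensus is \emph{almost global} if almost every trajectory converges to a state with all $x_u$ equal. We use two standard facts.
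\begin{itemize}
\item[(F1)] Every trajectory converges to an equilibrium, and for almost every initial state the limit is second-order critical. This holds for any analytic gradient flow on a compact manifold, by the theorem of {\L}ojasiewicz \cite{Loj} and the center-stable manifold theorem; see \cite[Appendix A]{GLPR}.
\item[(F2)] If $X$ is second-order critical and $\rank X<p$, then $S\succeq0$ and $X$ minimizes $\Phi$ among states of every dimension \cite{BM,JBAS}. Indeed, if $g$ is a unit vector with $Xg=0$, then $fg^T$ is tangent and $f^TSf=H(fg^T)\ge0$ for all $f\in\reals^n$. Any $X'$ with unit rows then has $\Phi(X')-\Phi(X)=\tr X'^TSX'\ge0$.
\end{itemize}
A \emph{sign matrix} is a diagonal matrix $D$ with entries $\pm1$. \emph{Switching} by $D$ replaces $X$ by $DX$ and $w_{uv}$ by $D_{uu}D_{vv}w_{uv}$. It maps trajectories to trajectories. A network is \emph{balanced} if it can be switched to a positive one.

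\section{The Stable Equilibria of a Signed Network}\label{sec:main}

We first define the parameter that controls the dimension. A symmetric matrix is an \emph{irreducible $Z$-matrix} if its off-diagonal entries are nonpositive and the nonzero ones form a connected graph. The diagonal is unrestricted.

\begin{definition}\label{def:fr}
The \emph{frustration rank} $\fr(\mc G)$ is the least value of $|T|+\rank Q$ over all $T\subsetneq\mc V$ and all positive semi-definite $Q$ indexed by $U=\mc V\setminus T$ for which $D(L_{UU}+Q)D$ is an irreducible $Z$-matrix for some sign matrix $D$.
\end{definition}

The frustration rank is invariant under switching and vanishes exactly for balanced networks.

\begin{proposition}\label{prop:fr}
Each of the following conditions implies $\fr(\mc G)\le k$.
\begin{enumerate}
\item[(a)] $\mc G$ has at most $k$ negative edges.
\item[(b)] Deleting some $k$ nodes leaves a connected balanced graph.
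\item[(c)] $w_{uv}=a_{uv}+\ip{b_u}{b_v}$ for all $u\ne v$, where $a$ is the weight function of a connected positive network on $\mc V$ and $b_u\in\reals^k$.
\end{enumerate}
\end{proposition}
\begin{proof}
For (a), take $T=\emptyset$ and let $Q$ be the sum of $2|w_{uv}|({\bf e}_u-{\bf e}_v)({\bf e}_u-{\bf e}_v)^T$ over the negative edges. Then $L+Q$ is the Laplacian with weights $|w_{uv}|$. For (b), let $T$ be the deleted set and $Q=0$. For (c), take $T=\emptyset$ and $Q_{uv}=\ip{b_u}{b_v}$.
\end{proof}

At a given state, the frustrated part of the network acts in at most $\fr(\mc G)$ directions of $\reals^p$. We project these directions out. What remains is an attractive system whose agents have different, possibly zero, lengths. The next proposition shows that such a system must be collinear. Its first step is a weighted form of the averaging argument of \cite{MTG}, whose test fields go back to the theory of harmonic maps into spheres \cite{Leung}.

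\begin{proposition}\label{prop:align}
Let $M$ be an irreducible $Z$-matrix indexed by $U$, let $m\ge3$, and let $Y\in\reals^{U\times m}$ have rows $y_u$. Assume that $MY=0$, and that $\tr V^TMV\ge0$ for every $V\in\reals^{U\times m}$ with $V_u\perp y_u$ for all $u$. Then $\rank Y\le1$.
\end{proposition}
\begin{proof}
Assume $Y\neq0$. Put $\rho_u=|y_u|$ and $A=\{u:\rho_u>0\}$. For $u,v\in A$ let $\xi_u=y_u/\rho_u$ and $c_{uv}=\ip{\xi_u}{\xi_v}$, and for $u\ne v$ let $\gamma_{uv}=-M_{uv}\rho_u\rho_v\ge0$. The inner product of row $u$ of $MY=0$ with $y_u$ gives
\[
M_{uu}\rho_u^2=\sum_{v\in A\setminus\{u\}}\gamma_{uv}c_{uv}.
\]
For $g\in\reals^m$ define $V^g_u=\rho_u(g-\ip{g}{\xi_u}\xi_u)$ on $A$, and $V^g_u=0$ elsewhere. When $g$ runs over an orthonormal basis, $\sum_g\ip{V^g_u}{V^g_v}=\rho_u\rho_v(m-2+c_{uv}^2)$. Summing over ordered pairs in $A$, we get
\[
0\le\sum_g\tr (V^g)^TMV^g=\sum_{u\ne v}\gamma_{uv}\big((m-1)c_{uv}-(m-2)-c_{uv}^2\big)
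=-\sum_{u\ne v}\gamma_{uv}(1-c_{uv})(m-2-c_{uv}).
\]
Since $m\ge3$, it follows that $\xi_u=\xi_v$ whenever $u,v\in A$ are adjacent in the graph of $M$.

Let $C$ be a connected component of the subgraph induced on $A$, let $\xi$ be the common value of $\xi_u$ on $C$, and let $f$ equal $\rho$ on $C$ and zero elsewhere. All neighbors of $C$ outside $C$ have zero rows in $Y$, so $(Mf)_u=0$ for $u\in C$, and hence $f^TMf=0$. Suppose that $C\ne U$. By irreducibility $C$ has a neighbor $a\notin C$, and then $y_a=0$ and $(Mf)_a<0$. For a unit vector $g\perp\xi$, the matrix $V=(f+t{\bf e}_a)g^T$ satisfies $V_u\perp y_u$ for all $u$. But
\[
\tr V^TMV=2t(Mf)_a+t^2M_{aa}<0
\]
for small $t>0$. Therefore $C=U$ and $Y=\rho\,\xi^T$.
\end{proof}

\begin{theorem}\label{thm:main}
Let $\mc G$ be a network and $p\ge\fr(\mc G)+3$. Then every second-order critical point $X\in\mc M_p$ has $\rank X\le\fr(\mc G)+1$, satisfies $S(X)\succeq0$, and is a global minimizer of $\Phi$. Consequently, almost every trajectory of \eqref{eq:protocol} converges to a global minimizer.
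\end{theorem}
\begin{proof}
Let $T,U,Q,D$ attain the minimum in Definition~\ref{def:fr}, and write $X_T,X_U$ for the corresponding rows of $X$. The rows of $X_T$ and of $QX_U$ together span a subspace of dimension at most $\fr(\mc G)$. Let the columns of $\Pi\in\reals^{p\times m}$ be an orthonormal basis of its orthogonal complement. Then
\[
m\ge p-\fr(\mc G)\ge3,\qquad X_T\Pi=0,\qquad QX_U\Pi=0 .
\]
Put $M=D(S_{UU}+Q)D$ and $Y=DX_U\Pi$. As $S$ and $L$ agree off the diagonal, $M$ is an irreducible $Z$-matrix. From $SX=0$ we obtain
\[
MY=DS_{UU}X_U\Pi=-DS_{UT}X_T\Pi=0 .
\]
Suppose $V_u\perp y_u$ for all $u\in U$. Extend $DV\Pi^T$ by zero rows on $T$ to a matrix $\widetilde V$. This matrix is tangent at $X$, and since $Q\succeq0$,
\[
\tr V^TMV\ \ge\ \tr (DV)^TS_{UU}(DV)=H(\widetilde V)\ \ge\ 0 .
\]
Proposition~\ref{prop:align} gives $\rank X\Pi=\rank Y\le1$. Thus $\rank X\le p-m+1\le\fr(\mc G)+1<p$, and the claims follow from (F2) and (F1).
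\end{proof}

In the language of optimization, $XX^T$ solves the program $\min\{\tr LZ: Z\succeq0,\ Z_{uu}=1\}$. Each negative edge, and each arbitrarily corrupted node whose removal keeps the rest connected, costs at most one column in the factorization. The costs do not add across cut nodes. Recall that the \emph{blocks} of a graph are its maximal $2$-connected subgraphs and its bridges.

\begin{corollary}\label{cor:blocks}
If $p\ge\fr(\mc B)+3$ for every block $\mc B$ of $\mc G$, then every second-order critical point is a global minimizer of $\Phi$.
\end{corollary}
\begin{proof}
Let $X$ be second-order critical and fix a block $\mc B$. After the edges of $\mc B$ are deleted, each component contains exactly one node $u$ of $\mc B$. Given tangent vectors $V_u$ on $\mc B$, choose skew-symmetric $\Omega_u$ with $\Omega_ux_u=V_u$, and rotate the component of $u$ by $e^{t\Omega_u}$. Only the energy of $\mc B$ changes. So the restriction of $X$ to $\mc B$ is second-order critical, and it minimizes the energy of $\mc B$ by Theorem~\ref{thm:main}. The energies of the blocks sum to $\Phi$.
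\end{proof}

\section{Effective Resistance and Almost Global Consensus}\label{sec:resistance}

Above the dimension threshold, the definiteness of the Laplacian has global consequences.

\begin{corollary}\label{cor:psd}
If $p\ge\fr(\mc G)+3$ and $L$ is positive semi-definite with a simple zero eigenvalue, then consensus is almost global. If $L$ is not positive semi-definite, then for every $p\ge2$ the initial states that lead to consensus have measure zero.
\end{corollary}
\begin{proof}
In the first case the global minimizers of $\Phi$ are the consensus states. In the second case, a consensus state has rank one and $S=L$, so by (F2) it is not second-order critical. Now apply (F1).
\end{proof}

The next theorem covers a single negative edge, and also the placements of several negative edges considered in \cite[Theorem III.4]{ZB}.

\begin{theorem}\label{thm:resistance}
Assume that $\mc G_+$ is connected, that each block of $\mc G$ contains at most one negative edge, and that $p\ge4$. Then consensus is almost global if and only if
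\[
|w_e|\,\mc R_e\le1\qquad\text{for every negative edge } e .
\]
\end{theorem}
\begin{proof}
Let $\mc B$ be a block with a negative edge $e=uv$. Its positive part $\mc B_+$ is connected and has effective resistance $\mc R_e$ between $u$ and $v$. Let $g$ be the potential of a unit current from $u$ to $v$ in $\mc B_+$. By the Cauchy--Schwarz inequality,
\[
(f_u-f_v)^2\le\mc R_e\,f^TL(\mc B_+)f ,
\]
with equality exactly for $f\in\operatorname{span}\{\ones,g\}$. If $|w_e|\mc R_e>1$, extend $g$ by constants to the rest of the graph. Then $g^TLg<0$, and consensus is not almost global by Corollary~\ref{cor:psd}.

Now let all the inequalities hold. Every block then has nonnegative energy. By Corollary~\ref{cor:blocks} and (F1), almost every trajectory converges to a state in which all blocks have energy zero. A positive block is then in consensus. On a block $\mc B$ as above, the equality case gives $x_a=y+g_az$ for some $y,z\in\reals^p$.

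We claim that $g$ takes at least three values. Otherwise some edge of $\mc B_+$ joins its two levels. This edge is not $uv$, so one of its endpoints lies outside $\{u,v\}$, and $g$ is not harmonic there, a contradiction. A line meets the sphere in at most two points, so $z=0$. Thus every block, and hence the network, is in consensus.
\end{proof}

Positive networks already synchronize for $p=3$, so one might expect some fixed fraction of the resistance margin to survive there. To show that none does, we use the following notion.

\begin{definition}
Let $\mc Z\subseteq\mc M_p$ be closed and let $F$ be continuous on $\mc M_p$. A compact set $\mc N\subseteq\mc M_p$ \emph{traps $F$ on $\mc Z$} if
\begin{equation}\label{eq:trap}
\min_{\mc Z}F<\min_{\mc N\cap\mc Z}F<\min_{\partial\mc N\cap\mc Z}F ,
\end{equation}
where $\min\emptyset=+\infty$. A network \emph{has a trap in dimension $p$} if some set traps $\Phi$ on $\mc M_p$.
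\end{definition}

A trap contains a local minimizer and no global one. Its states with energy below $\min_{\partial\mc N}\Phi$ form a nonempty open set that no trajectory leaves. The inequalities \eqref{eq:trap} are strict, so a trap survives small changes of the weights, including the addition of weak edges.

Suppose $F$ and $\mc Z$ are invariant under the orthogonal group $O(p)$. Call $X^*\in\mc Z$ an \emph{isolated minimizer} if $F(X)>F(X^*)$ for all $X\in\mc Z$ that are close to the orbit of $X^*$ but not on it. If $X^*$ is not a global minimizer on $\mc Z$, a small closed neighborhood of its orbit traps $F$ on $\mc Z$.

\begin{theorem}\label{thm:fragile}
For every $\varepsilon>0$ there is a network with $\mc G_+$ connected and exactly one negative edge $e$, such that $|w_e|\mc R_e<\varepsilon$ and $\Phi$ has an isolated minimizer on $\mc M_3$ that is not a global minimizer. In particular, consensus is not almost global for $p=3$.
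\end{theorem}

The network discretizes the identity map of the sphere, which is the metastable state of the continuum ferromagnet found by Belavin and Polyakov \cite{BP}. That state is neutral under conformal deformations. A slight extra tension along the meridians and one weak negative edge between the poles remove this neutrality.

\begin{proof}
\emph{Step 1: the network.} For an integer $J$ put $h=\pi/J$ and $\theta=2h^4J^2(J+1)$. Fix $J$ so large that $2\theta<\min\{\varepsilon,1\}$, $\cos h>1/2$, and $\kappa:=2\sin(h/2)\sin h>h^4$. Let $N\ge8$, $\delta=2\pi/N$, and
\[
\vartheta_j=jh,\qquad \phi_k=k\delta,\qquad a_j=\sin\big((j+\tfrac12)h\big),\qquad b_j=\kappa/\sin\vartheta_j .
\]
The nodes are the pairs $(j,k)$ with $0\le j\le J$ and $k\in\mathbb Z_N$, where all $(0,k)$ are identified to one pole and all $(J,k)$ to another. There are three kinds of edges:
\begin{itemize}
\item meridian edges from $(j,k)$ to $(j+1,k)$, of weight $(a_j+h^2)/N$, for $0\le j<J$;
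\item parallel edges from $(j,k)$ to $(j,k+1)$, of weight $b_j/(2N(1-\cos\delta))$, for $0<j<J$;
\item one edge $e$ between the poles, of weight $-\omega$ with $\omega=2\theta/J^2$.
\end{itemize}
Since $a_j\ge\sin(h/2)\ge1/J$, deleting the parallel edges shows that $\mc R_e\le\sum_j1/a_j\le J^2$. Hence $\omega\mc R_e\le2\theta<\min\{\varepsilon,1\}$, and the global minimizers are the consensus states.

Identify $\reals^3$ with $\mathbb C\times\reals$, and let $X^*$ place $(j,k)$ at $(\sin\vartheta_j\,e^{i\phi_k},\cos\vartheta_j)$. For $0<j<J$ we have
\begin{equation}\label{eq:trig}
(a_j-a_{j-1})\sin h=b_j\sin\vartheta_j\cos\vartheta_j,\qquad
(a_j+a_{j-1})(1-\cos h)=b_j\sin^2\vartheta_j .
\end{equation}
The first identity is the balance of forces along a meridian. All other tangential forces cancel by symmetry. So $X^*$ is an equilibrium.

\emph{Step 2: the Hessian.} Write a tangent field as
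\[
V_{jk}=\alpha_{jk}\,(\cos\vartheta_j\,e^{i\phi_k},-\sin\vartheta_j)+\beta_{jk}\,(ie^{i\phi_k},0),\qquad
v_{jk}:=\alpha_{jk}+i\beta_{jk}=\sum_{\ell\in\mathbb Z_N} f^{(\ell)}_je^{i\ell\phi_k}.
\]
If $V_0,V_J\in\mathbb C$ are the vectors at the poles, then $v_{0k}=V_0e^{-i\phi_k}$ and $v_{Jk}=-\overline{V_J}e^{i\phi_k}$. The fields with $V_J=0$ and $\sum_k\beta_{1k}=0$ form a complement $\mc T$ of the infinitesimal rotations. It suffices to show that $H$ is positive definite on $\mc T$ for large $N$.

Let $\Delta$ be the forward difference in $j$. By \eqref{eq:hess}, a meridian edge contributes its weight times
\[
\cos h\,(\Delta\alpha_j)^2+(\Delta\beta_j)^2-(1-\cos h)(\beta_j^2+\beta_{j+1}^2).
\]
The $j$th parallel contributes
\[
b_j\sum_\ell(\lambda_\ell-\sin^2\vartheta_j)\,|\widehat V_j(\ell)|^2,\qquad\lambda_\ell=\frac{1-\cos\ell\delta}{1-\cos\delta},
\]
where $\widehat V_j(\ell)=\frac1N\sum_kV_{jk}e^{-i\ell\phi_k}$ is computed in Cartesian coordinates. The negative edge contributes $\omega|V_0+V_J|^2$. For $0\le\ell\le N/2$, let $\mc T_\ell\subseteq\mc T$ consist of the fields for which $v$ has only the frequencies $\pm\ell$. By cyclic symmetry, $\mc T$ is the $H$-orthogonal sum of these spaces. The poles move only in $\mc T_1$.

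On $\mc T_\ell$ with $\ell\ge3$, the Cartesian coordinates of $V$ contain none of the frequencies $0,\pm1$. At all other frequencies $\lambda$ is at least $\lambda_2=4\cos^2(\delta/2)\ge3$. So the $j$th parallel contributes at least $2b_j\avg_k|V_{jk}|^2$. By \eqref{eq:trig}, the meridians contribute at least $-\sum_j(b_j+h^4)\avg_k|V_{jk}|^2$. Since $b_j\ge\kappa>h^4$, the form $H$ is positive definite on $\mc T_\ell$.

\emph{Step 3: the low frequencies.} In the coordinates $f^{(\ell)}_j$, the spaces $\mc T_0,\mc T_1,\mc T_2$ are finite-dimensional and independent of $N$. It is therefore enough to prove that the limit $H^\infty$ of $H$ as $N\to\infty$ is positive definite on each of them. In the limit $\lambda_\ell\to\ell^2$, averages over $k$ become averages over $\phi$, and the $j$th parallel contributes
\[
b_j\avg\big(|\partial_\phi V_j|^2-\sin^2\vartheta_j|V_j|^2\big)
=b_j\avg\big(|\partial_\phi v_j+i\cos\vartheta_j\,v_j|^2-\sin^2\vartheta_j\,\alpha_j^2\big).
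\]
Using \eqref{eq:trig}, and $\avg\beta^2=\frac12\avg|v|^2$ at the poles, we obtain
\begin{equation}\label{eq:Hinf}
H^\infty=\sum_\ell K_\ell(f^{(\ell)})+\avg\sum_{j=0}^{J-1}\eta_j(\Delta\alpha_j)^2+h^2\avg B(\beta)+\omega|V_0+V_J|^2 .
\end{equation}
Here $\eta_j=h^2\cos h-(1-\cos h)a_j>0$, and
\begin{align*}
K_\ell(f)&=\sum_{j=0}^{J-1}a_j|\Delta f_j|^2+\sum_{j=1}^{J-1}b_j\big((\ell+\cos\vartheta_j)^2-\sin^2\vartheta_j\big)|f_j|^2-\sin^3(h/2)\,(|f_0|^2+|f_J|^2),\\
B(\beta)&=\sum_{j=0}^{J-1}\big((\Delta\beta_j)^2-(1-\cos h)(\beta_j^2+\beta_{j+1}^2)\big).
\end{align*}

We apply the usual ground state identity. Consider a form $\sum c_j|\Delta f_j|^2+\sum q_j|f_j|^2$ in which $f$ is fixed to zero at one or both ends. If its matrix on the free indices annihilates a positive vector $\psi$, then the form equals $\sum c_j\psi_j\psi_{j+1}|\Delta(f/\psi)_j|^2$, summed over consecutive free indices. There are three cases.
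\begin{itemize}
\item For $B$ with both ends fixed, take $\psi_j=\sin\vartheta_j$.
\item For $K_0$ with both ends fixed, take $\psi_j=\sin\vartheta_j$, which satisfies $a_{j-1}\Delta\psi_{j-1}-a_j\Delta\psi_j=-\kappa\cos2\vartheta_j$.
\item For $K_{-1}$ with $f_J=0$, take $\psi_j=(1+\cos\vartheta_j)/2$. Here $\Delta\psi_j=-a_j\sin(h/2)$, so $a_{j-1}\Delta\psi_{j-1}-a_j\Delta\psi_j=\kappa\sin\vartheta_j\cos\vartheta_j$ and $-a_0\Delta\psi_0=\sin^3(h/2)$.
\end{itemize}
The form $K_1$ with $f_0=0$ is the mirror image of $K_{-1}$ under $j\mapsto J-j$.

On $\mc T_0$ and $\mc T_2$ the poles are fixed, so $B\ge0$. On $\mc T_2$ we have $(\pm2+\cos\vartheta)^2-\sin^2\vartheta=1+2(1\pm\cos\vartheta)^2>0$, so $H^\infty$ is positive definite there. On $\mc T_0$ all terms of \eqref{eq:Hinf} are nonnegative. If they all vanish, then $\alpha=0$ and $\beta_j$ is a multiple of $\sin\vartheta_j$. This multiple is zero by the definition of $\mc T$.

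On $\mc T_1$ put $K=K_{-1}(f^{(-1)})+K_1(f^{(1)})$, a sum of two nonnegative terms. The vector $\psi$ of the third case decreases from $\psi_0=1$. Hence, by the ground state identity and the Cauchy--Schwarz inequality, for $j<J$,
\[
|f^{(-1)}_j-V_0\psi_j|^2\le K_{-1}(f^{(-1)})\sum_{s<j}\frac{\psi_j^2}{a_s\psi_s\psi_{s+1}}\le J^2K_{-1}(f^{(-1)}).
\]
Similarly $|f^{(1)}_j|^2\le J^2K_1(f^{(1)})$, because $V_J=0$. Thus
\begin{equation}\label{eq:sup}
\avg|v_j|^2\le2|V_0|^2+2J^2K\qquad(0\le j\le J).
\end{equation}
As $B(\beta)\ge-h^2\sum_{j=0}^J\beta_j^2$, the third term of \eqref{eq:Hinf} is at least $-\theta(K+|V_0|^2/J^2)$. Therefore
\[
H^\infty\ge(1-\theta)K+\theta|V_0|^2/J^2,
\]
which by \eqref{eq:sup} is positive unless $V=0$.
\end{proof}

Measured in units of effective resistance, the guaranteed robustness of almost global consensus to one negative edge is thus zero for $p=3$ and the full linear margin for $p\ge4$.

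\section{Sharpness of the Dimension Bound}\label{sec:sharp}

The examples of this section use heavy edges to impose constraints on the state.

\begin{proposition}\label{prop:penalty}
Let $P$ be continuous and nonnegative on the closed set $\mc Z$. If $\mc N$ traps $F$ on $\mc Z\cap\{P=0\}$, then it traps $F+KP$ on $\mc Z$ for all large $K$.
\end{proposition}
\begin{proof}
For every compact $\mc C\subseteq\mc Z$, the minimum of $F+KP$ on $\mc C$ tends to the minimum of $F$ on $\mc C\cap\{P=0\}$ as $K\to\infty$. Apply this to the three sets in \eqref{eq:trap}.
\end{proof}

\begin{theorem}\label{thm:sharp}
\begin{enumerate}
\item[(a)] For every $r\ge0$, some network with $\fr(\mc G)=r$ has a trap in dimension $r+2$, although its Laplacian is positive semi-definite with a simple zero eigenvalue.
\item[(b)] For every $k\ge0$, some network with exactly $k$ negative edges has a trap in dimension $k+2$.
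\item[(c)] For every $k\ge2$, some network with exactly $k$ negative edges has a trap in dimension $k+1$, although its Laplacian is positive semi-definite with a simple zero eigenvalue.
\end{enumerate}
\end{theorem}
\begin{proof}
We use the same letter for a node and its state when convenient. The regular pentagon is an isolated minimizer of the unit-weight $5$-cycle on the circle, because in angular coordinates $H$ is $\cos(2\pi/5)$ times the Laplacian form. This settles $r=0$ and $k=0$. Theorem~\ref{thm:fragile} settles $r=1$. In (a) it suffices to show $\fr(\mc G)\le r$, since Theorem~\ref{thm:main} then forces equality.

\emph{(a)} Let $r\ge2$. Take a network from Theorem~\ref{thm:fragile} with $\varepsilon=1$. Let $\mc V_0$ be its node set, $\Phi_0\ge0$ its energy, $t$ an endpoint of its negative edge, and $\xi^*$ the isolated minimizer, so that $\Phi_0(\xi^*)>0$. The new network has nodes $x_{a,i}$ for $a\in\mc V_0$ and $1\le i\le r$, and nodes $q_{ij},q'_{ij}$ for $1\le i<j\le r$. Write $t_i=x_{t,i}$ and $T=\{t_1,\dots,t_r\}$. Define
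\[
F=\Phi_0\big((x_{a,1})_{a\in\mc V_0}\big),\qquad
P=\sum_{a\ne t}\sum_{i\ge2}|x_{a,i}-x_{a,1}-(t_i-t_1)|^2+\sum_{i<j}|q_{ij}-q'_{ij}-2(t_i-t_j)|^2 .
\]
The coefficients in each square sum to zero, and each square involves exactly two nodes outside $T$, with opposite signs. So $F+KP$ is the energy of a positive semi-definite Laplacian all of whose negative edges meet $T$.

Let $z_1^*,\dots,z_r^*\in\reals^{r-1}$ be the vertices of a regular simplex of side one centered at the origin. Its circumradius satisfies $R_*^2=(r-1)/(2r)$. Define $X^*$ in $\reals^{r-1}\times\reals^3$ by
\[
x_{a,i}=\big(z_i^*,\sqrt{1-R_*^2}\;\xi_a^*\big),\qquad q_{ij}=-q'_{ij}=(z_i^*-z_j^*,0).
\]
Then $P(X^*)=0$. We show that $X^*$ is an isolated minimizer of $F$ on $\{P=0\}$.

Let $X$ be close to $X^*$ with $P(X)=0$. The differences $t_i-t_j$ span a space $\mc D$ of dimension $r-1$. The $t_i$ have a common projection on $\mc D^\perp$, so their projections $z_i$ on $\mc D$ have a common length $R$. Moreover $x_{a,i}=t_i+d_a$ with $d_a$ independent of $i$, and the unit lengths force $d_a\perp\mc D$. Hence $x_{a,i}=z_i+\sqrt{1-R^2}\,\xi_a$ with unit vectors $\xi_a$ in the three-dimensional space $\mc D^\perp$, and
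\[
F(X)=(1-R^2)\,\Phi_0(\xi).
\]
Here $\Phi_0(\xi)\ge\Phi_0(\xi^*)>0$, with equality only if $\xi$ is an orthogonal image of $\xi^*$. Next, $|t_i-t_j|=|q_{ij}-q'_{ij}|/2\le1$. Near $X^*$ we have $\sum\mu_iz_i=0$ with $\mu_i>0$ and $\sum\mu_i=1$. As in the proof of Jung's theorem \cite{Jung},
\[
R^2=\sum_{i<j}\mu_i\mu_j|z_i-z_j|^2\le\sum_{i<j}\mu_i\mu_j\le R_*^2 .
\]
Equality requires all sides to have length one, and then $q_{ij}=-q'_{ij}=t_i-t_j$. So $F(X)\ge F(X^*)$, with equality only on the orbit of $X^*$.

Consensus states have $F=P=0$, so Proposition~\ref{prop:penalty} gives a trap for $F+KP$. Finally, add a small positive weight to every pair of nodes. The trap persists, the zero eigenvalue becomes simple, and deleting $T$ leaves a complete positive graph. Thus $\fr(\mc G)\le r$.

\emph{(b)} A \emph{link} between nodes $y$ and $z$ is a new node joined to both by edges of weight one. Its energy is at least $4-2|y+z|$. If $y+z\ne0$, equality holds only when the new node is at $(y+z)/|y+z|$.

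Let $k\ge1$. Take a unit-weight $5$-cycle with energy $F$, and further nodes $u_i,u_i'$ for $1\le i\le k$. For each $i$, link both $u_i$ and $u_i'$ to every node of the cycle and to every $u_j$ with $j<i$. Up to a constant, $P_1=\sum_i|u_i+u_i'|^2$ is the energy of $k$ negative edges $u_iu_i'$. On $\{P_1=0\}$, the two links from a node $y$ to $\pm u_i$ have energy at least
\[
8-2\big(|y+u_i|+|y-u_i|\big)\ge8-4\sqrt2 ,
\]
where the last inequality is an equality exactly for $y\perp u_i$. Let $P_2$ be the total excess of the link energies over these bounds.

On $\{P_1=P_2=0\}$ the $u_i$ are orthonormal, the cycle moves freely on the unit circle of their orthogonal complement in $\reals^{k+2}$, and the other nodes are determined. The regular pentagon is an isolated minimizer of $F$ on this set, and is not a global one. Two applications of Proposition~\ref{prop:penalty} give a trap for $F+K_2P_2+K_1P_1$, with first $K_2$ and then $K_1$ large.

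\emph{(c)} Take nodes $u_i,u_i'$ for $1\le i\le k$ and two nodes $y,y'$. Link each of $y,y'$ to all $u_i$ and $u_i'$. For $i<j$, join each of $u_i,u_i'$ to each of $u_j,u_j'$ by a link whose edges have weight $1/(2k)$. Let $F$ be the energy of this connected positive network, and put
\[
P=\sum_{i\ge2}|u_i+u_i'-u_1-u_1'|^2 .
\]
The Laplacian of $F+KP$ is positive semi-definite with a simple zero eigenvalue, and its negative edges are the $k$ pairs $u_iu_i'$. Let $X^*$ have $u_i=-u_i'={\bf e}_i$ and $y=-y'={\bf e}_{k+1}$, with the link nodes placed optimally. (Antipodal pairs on the coordinate axes also underlie the examples of \cite{OSV}.)

Near $X^*$ on $\{P=0\}$ we can write $u_i=\sigma\nu+d_i$ and $u_i'=\sigma\nu-d_i$, where $\nu$ is a unit normal to the hyperplane spanned by the $d_i$. Let $\bar y,\bar y'$ be the projections of $y,y'$ on this hyperplane, and put
\[
s^2=\sigma^2+|\bar y|^2+|\bar y'|^2+\sum_{i<j}\ip{d_i}{d_j}^2 .
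\]
An optimally placed unit link whose ends have inner product $c$ has energy $4-2\sqrt2+2\sqrt2\,(c^2/8-c/2)+O(|c|^3)$. Up to $O(s^3)$, the links at $y$ and $y'$ have $\sum c=0$ and $\sum c^2=4k\sigma^2+2|\bar y|^2+2|\bar y'|^2$. The other links have $\sum c=2k(k-1)\sigma^2$ and $\sum c^2=4\sum_{i<j}\ip{d_i}{d_j}^2$. Therefore
\[
F(X)-F(X^*)\ge2\sqrt2\Big(\frac{\sigma^2}{2}+\frac{|\bar y|^2+|\bar y'|^2}{4}+\frac1{4k}\sum_{i<j}\ip{d_i}{d_j}^2\Big)-O(s^3).
\]
If $s=0$ and the link nodes are optimally placed, then $X$ lies on the orbit of $X^*$. So $X^*$ is an isolated minimizer of $F$ on $\{P=0\}$ with $F(X^*)>0$, and Proposition~\ref{prop:penalty} applies.
\end{proof}

Since traps persist under perturbation, the bound of Theorem~\ref{thm:main} cannot be lowered by restricting to generic weights on a given signed graph.

\section{Clustering beyond the Resistance Threshold}\label{sec:cluster}

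For the linear protocol on a graph with one cycle, the clusters of \cite[Proposition IV.1]{ZB} require the equality $|w_e|\mc R_e=1$. A slightly weaker edge gives consensus, and a slightly stronger one gives divergence. On the sphere, the same partition appears on an open set of weights.

\begin{proposition}\label{prop:cluster}
Let $\mc G$ have exactly one cycle, of length $q$, and exactly one negative edge, which lies on the cycle. Assume that each of the $q$ resistances $1/|w_e|$ on the cycle is less than the sum of the others, and let $p\ge4$. Then almost every trajectory converges to a state with exactly $q$ distinct values. The clusters are the components left after deleting the edges of the cycle, and they lie in order along an arc of a great circle.
\end{proposition}
\begin{proof}
By Theorem~\ref{thm:main}, almost every limit $X$ is a global minimizer with $S(X)\succeq0$. The trees attached to the cycle are positive, so each of them is in consensus. Let $x_1,\dots,x_q$ be the states along the positive path of the cycle, and let $w_1,\dots,w_{q-1}$ be its weights. Let $\theta_i\in[0,\pi]$ be the angle between $x_i$ and $x_{i+1}$, and let $\Theta\le\sum\theta_i$ be the angle between $x_1$ and $x_q$.

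If $\Theta<\sum\theta_i$, we could place the points on a great circle with all $\theta_i$ scaled by $\Theta/\sum\theta_i$, and this would lower the energy. So $\sum\theta_i=\Theta\le\pi$, and the points lie in order on a shortest arc. At equilibrium, $w_i\sin\theta_i$ is independent of $i$.

Suppose this common value is zero. Then every $\theta_i$ is $0$, except that one of them may be $\pi$. Thus $X=D\ones x_1^T$ for a sign matrix $D$. The matrix $DSD\succeq0$ has zero row sums, so it is the Laplacian of the switched network. That network has exactly one negative edge, and this edge lies on the cycle. By \cite[Theorem III.3]{ZB}, recalled in the introduction, its resistance $1/|w_e|$ is at least the sum of the others, contrary to assumption. Hence all $\theta_i$ are positive and the $q$ points are distinct.
\end{proof}

For the negative edge itself, the hypothesis reads $|w_e|\mc R_e>1$. The resistance threshold therefore marks the passage from almost global consensus to almost global clustering.

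\section{Concluding Remarks}\label{sec:end}

The dimension in which a connected signed network is guaranteed to have no spurious stable states is its frustration rank plus three, independently of its size. For one negative edge and $p\ge4$, this turns the effective resistance condition into an exact criterion for almost global consensus.

Some questions remain open. Let $p_k$ be the least dimension from which on consensus is almost global for every network with at most $k$ negative edges and a positive semi-definite Laplacian with a simple zero eigenvalue. We have shown that $p_0=3$ and $p_1=4$, but for $k\ge2$ only that $p_k\in\{k+2,k+3\}$. Our results also give no rate of convergence. Finally, Proposition~\ref{prop:align} uses that the length of a projected state is a scalar, so an extension to Stiefel manifolds would need a further idea.

\end{document}
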